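# The Two Critical Exponents of the Weighted $\ell_p$-Norm in Nonconvex Tensor Robust Principal Component Analysis under Random-Valued Impulse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonconvex models for tensor robust principal component analysis (TRPCA) often measure outliers by a plain or weighted $\ell_p$-norm. A smaller $p$ approximates the $\ell_0$-norm better, yet the best exponents observed in image recovery exceed $1/2$. We determine how small $p$ can be for the model of Li, Li, Chen and Xiao. Consider an incoherent $n\times n\times m$ tensor of small rank, with entries in $[0,1]$ and $m\asymp n^{\vartheta}$. Each entry is replaced by a uniform random value with probability $\rho<1/2$, and the regularization parameter is a small constant times $1/\sqrt{nm}$. Then the following hold with probability tending to one. For $p\le 1/2$, every stationary point is wrong on a constant fraction of the entries. For $1/2<p<p_c=(3+\vartheta)/(4+2\vartheta)$, no stationary point is exact, but a local minimizer is wrong on only $o(n)$ entries, and we find the optimal order of this number. For $p>p_c$, the true decomposition is a strict local minimizer. When the rank surrogate is close enough to the tensor nuclear norm and the sparse part is confined to $[-1,1]$, the positive results hold for global minimizers and for ranks up to $n/\operatorname{polylog}n$.

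**Keywords** Tensor robust principal component analysis · Non-convex optimization · $\ell_p$-Norm · Exact recovery · Phase transition

**Mathematics Subject Classification** 15A69 · 90C26 · 60B20

## 1 Introduction

Color images and videos are naturally stored as third-order tensors, and they are often close to having low rank. TRPCA seeks to split an observation $\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n\times n\times m}$ into its low rank part $\mathcal L_0$ and its outliers $\mathcal E_0$. Extending the matrix theory of Candès et al. [3], Lu et al. [12] proved exact recovery for the convex model

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda_0\|\mathcal E\|_1,\quad\text{s.t.}\quad \mathcal X=\mathcal L+\mathcal E,\qquad \lambda_0=\frac1{\sqrt{nm}},\tag{1.1}$$

under incoherence and a random outlier support. Here $\|\cdot\|_*$ is the tensor nuclear norm (TNN).

Li et al. [11] replaced the TNN by an $e^\gamma$-type rank surrogate. They replaced the $\ell_1$-norm by a weighted $\ell_p$-norm, $0<p<1$, with entrywise weights $1/(|\mathcal E|+\epsilon)$. One purpose of these weights was to avoid a small $p$. In their image experiments, pixels are replaced by random values, the regularization parameter is tuned near $\lambda_0$, and the best $p$ is above $0.5$ both with and without weights [11, Sect. 5.1]. Their analysis concerns an algorithm and leaves a natural question: *how small can $p$ be before the model itself stops recovering $\mathcal L_0$?*

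Existing theory does not settle this. For the recovery of all vectors of a given sparsity, decreasing $p$ never hurts [8]. Wang et al. [18] showed that $\ell_1$ can beat $\ell_p$ for a fixed support and sign pattern, and Zheng et al. [19] showed that it can do so under measurement noise. Both works concern sparse vectors. For low rank plus sparse models, Sagan and Mitchell [14] obtained error bounds for weakly convex penalties with finite slope at zero, which excludes $\ell_p$. Recent optimality results for factorized models [7] keep the $\ell_1$ loss. We know of no earlier threshold in $p$ for matrix or tensor robust PCA.

We answer the question for uniform random-valued impulse noise of any fixed density $\rho<1/2$. Our contributions are the following.

(a) We prove lower bounds for all stationary points, for every $\mathcal L_0$ and every $\gamma$. In particular, if $p\le1/2$ and the regularization parameter is at least a fixed multiple of $\lambda_0$, the mean squared error stays bounded away from zero.

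(b) For $p>1/2$, we prove an upper bound on the number of wrong entries that has the same order as the lower bound. It requires incoherence and a regularization parameter in a specified window. It applies to global minimizers over a box when $\gamma$ is large, and to a local minimizer for any fixed $\gamma$ when the rank is small.

(c) At the scale $\lambda_0$, this gives two critical exponents, $1/2$ and $p_c$. We have $p_c=3/4$ for matrices and color images, and $p_c=2/3$ for cubic tensors. For fixed $\epsilon$, the weights change neither exponent. For the TNN with an $\ell_p$ penalty, $p>1/2$, we also find the order of the largest rank recoverable with *any* regularization parameter, within a class of well-spread tensors. For matrices and $1/2<p<3/4$ it is $n^{4p-2}$, polynomially below that of (1.1).

Section 2 collects notation and tools. Section 3 presents the model and the lower bounds, and Sect. 4 the recovery analysis. Section 5 derives the thresholds, and Sect. 6 concludes.

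## 2 Preliminaries

### 2.1 Notation

Put $N=n^2m$. Throughout, $n$ is large and $m=O(n^\vartheta)$ for a fixed $\vartheta\ge0$. Entries are indexed by $a=(i,j,l)$, and $\mathbf e_a$ is the corresponding unit tensor. For an index set $S$, the tensor $\mathcal H_S$ agrees with $\mathcal H$ on $S$ and vanishes elsewhere. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. For a linear map on tensors, $\|\cdot\|_{\rm op}$ is the norm induced by $\|\cdot\|_F$.

Positive constants $c,C$ may change from line to line. They depend only on $\vartheta$ and on the penalty $g$ and noise density $\rho$ introduced below. An event holds *with overwhelming probability* (w.o.p.) if, for any prescribed $A$, its constants can be chosen so that it fails with probability at most $N^{-A}$.

### 2.2 Review of the t-SVD Norms and Probability Tools

Let $\hat{\mathbf A}_k$ be the $k$-th frontal slice of $\mathrm{fft}(\mathcal A,[\,],3)$. The TNN and the spectral norm are

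$$\|\mathcal A\|_*=\frac1m\sum_{k,i}\sigma_i(\hat{\mathbf A}_k),\qquad \|\mathcal A\|=\max_k\|\hat{\mathbf A}_k\|_2 .$$

They are dual to each other, and the $\sigma_i(\hat{\mathbf A}_k)$ are the singular values of the block circulant matrix $\mathrm{bcirc}(\mathcal A)$ [12]. Since $\|\mathcal A\|_F^2=m^{-1}\sum_{k,i}\sigma_i(\hat{\mathbf A}_k)^2$, we have

$$\|\mathcal A\|_\infty\le\|\mathcal A\|\le\sqrt m\,\|\mathcal A\|_F,\qquad \|\mathcal A\|_F^2\le n\|\mathcal A\|^2,\qquad \|\mathcal A\|_F^2\le m\|\mathcal A\|_*^2.\tag{2.1}$$

Besides Hoeffding's inequality, we use the following known bounds.

**Lemma 1**

*(i) (Chernoff) If $Y$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P(Y>2\mathbb EY+t)\le e^{-t}$ and $\mathbb P(Y<\mathbb EY/2)\le e^{-\mathbb EY/8}$.*

*(ii) (Bernstein [17, Theorem 1.6]) Let $\mathbf Z_i$ be independent centered matrices of order at most $N$, with $\|\mathbf Z_i\|_2\le b$. Suppose $\sum\mathbb E\mathbf Z_i\mathbf Z_i^*$ and $\sum\mathbb E\mathbf Z_i^*\mathbf Z_i$ have norm at most $v$. Then $\|\sum\mathbf Z_i\|_2\le C(\sqrt{v\log N}+b\log N)$ w.o.p.*

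*(iii) ([2, Corollary 3.12], applied to the symmetric dilation) Let $\mathbf Z\in\mathbb R^{n\times n}$ have independent symmetrically distributed entries, with variances at most $v$ and absolute values at most $b$. Then $\|\mathbf Z\|_2\le C(\sqrt{nv}+b\sqrt{\log N})$ w.o.p.*

## 3 The TRPCA Model and Lower Bounds

### 3.1 Motivation

For the true decomposition to be stationary, the multiplier must have an entry of order $\lambda|x|^{p-1}$ at each outlier $x$, where $\lambda$ is the regularization parameter. Its spectral norm must also be at most one.

If the outliers have a positive density at zero, then $|x|^{p-1}$ has finite variance only for $p>1/2$, and finite fourth moment only for $p>3/4$. The fourth moment is where the largest entries of a random matrix begin to determine its norm [1]. This suggests the two exponents for bounded $m$. It is only a heuristic, because the multiplier is free on the clean entries and stationarity does not imply minimality.

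### 3.2 The Model

**The low rank term.** For $\gamma\in(0,\infty]$, put

$$\varphi(t)=\frac{\gamma t}{\gamma+t},\qquad F(\mathcal L)=\frac1m\sum_{k,i}\varphi\big(\sigma_i(\hat{\mathbf L}_k)\big).$$

For finite $\gamma$, $F$ is $\gamma e^{-\gamma}$ times the surrogate of [11]. For $\gamma=\infty$, it is the TNN.

**The sparse term.** Fix $p\in(0,1)$. Let $g$ be even and continuous with $g(0)=0$, and increasing, concave and $C^1$ on $(0,\infty)$. Assume that for some $K\ge1$,

$$K^{-1}t^{p-1}\le g'(t)\le Kt^{p-1},\qquad 0<t\le2.\tag{3.1}$$

Then $g$ is subadditive, and $g(t)\asymp|t|^p$ on $[-2,2]$. We study

$$\min_{\mathcal L,\mathcal E}\ F(\mathcal L)+\lambda\sum_a g(\mathcal E_a),\quad\text{s.t.}\quad\mathcal X=\mathcal L+\mathcal E.\tag{3.2}$$

The *boxed model* is (3.2) with the additional constraint $\|\mathcal E\|_\infty\le1$.

**Remark 1** For fixed $\epsilon>0$, the assumptions hold for

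$$g_1(t)=|t|^p,\qquad g_2(t)=\Big(\frac{|t|}{|t|+\epsilon}\Big)^p,\qquad g_3(t)=\int_0^{|t|}\frac{pu^{p-1}}{(u+\epsilon)^p}\,du .$$

The function $g_1$ gives the unweighted model of [11], and $g_2$ results from substituting the weights into the objective.

The function $g_3$ describes iterative reweighting, in the manner of [4]. It is concave in $|t|^p$, so

$$g_3(t)-g_3(t_*)\le(|t_*|+\epsilon)^{-p}(|t|^p-|t_*|^p).$$

Hence a local or global minimizer for $g_3$ is also one for the weighted $\ell_p$ model with the weights that it generates.

**The noise.** The tensor $\mathcal L_0$ is deterministic, with entries in $[0,1]$. Fix $\rho\in(0,1/2)$. We obtain $\mathcal X$ by replacing each entry, independently with probability $\rho$, by a uniform value in $[0,1]$.

The variables $x_a=(\mathcal E_0)_a$ are then independent, $|x_a|\le1$, and $\mathbb P(x_a=0)=1-\rho$. On $(0,1]$, the law of $|x_a|$ has a density at most $1$. On $(0,1/2]$, this density is at least $\rho$. Write

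$$\Gamma=\{a:x_a=0\},\qquad \Omega_s=\{a:s/2<|x_a|\le s\}.$$

**Incoherence.** Let $\mathbf U_k\mathbf\Sigma_k\mathbf V_k^*$ be the compact SVD of the $k$-th Fourier slice of $\mathcal L_0$. Define real tensors $\mathsf P^\perp\mathcal H$ and $\mathcal D$ by the respective Fourier slices

$$(\mathbf I-\mathbf U_k\mathbf U_k^*)\hat{\mathbf H}_k(\mathbf I-\mathbf V_k\mathbf V_k^*)\qquad\text{and}\qquad\mathbf U_k\varphi'(\mathbf\Sigma_k)\mathbf V_k^* .$$

Both $\mathsf P^\perp$ and $\mathsf P=\mathsf I-\mathsf P^\perp$ are orthogonal projections, and $\|\mathsf P^\perp\mathcal H\|\le\|\mathcal H\|$. Put

$$\nu=\max_a\|\mathsf P\mathbf e_a\|_F^2,\qquad\kappa=\|\mathcal D\|_\infty .$$

For tubal rank $r$, the usual incoherence condition bounds the squared row norms of $\mathbf U_k$ and $\mathbf V_k$, averaged over $k$, by $\mu r/n$. It gives $\nu\le2\mu r/n$.

For $\gamma=\infty$, $\kappa$ is the joint incoherence quantity of [3, 12]. In general, the Cauchy–Schwarz inequality gives $\kappa\le\nu\varphi'(\sigma_{\min})\le\nu$, where $\sigma_{\min}$ is the least nonzero singular value of the Fourier slices.

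**Lemma 2** *The function $F$ is the TNN minus a $C^1$ function, and every $\mathcal M\in\partial F(\mathcal L)$ satisfies $\|\mathcal M\|\le1$. Moreover,*

$$F(\mathcal L_0+\mathcal H)-F(\mathcal L_0)\ge\|\mathsf P^\perp\mathcal H\|_*-\kappa\|\mathcal H\|_1-\|\mathcal H\|_F^2/\gamma.\tag{3.3}$$

**Proof** Write $F=\|\cdot\|_*-R$, where $R$ is the singular value function generated by $h(t)=t^2/(\gamma+|t|)$. Since $0\le h''\le2/\gamma$, both $h$ and $t^2/\gamma-h$ are even, convex and differentiable. Singular value functions inherit convexity and differentiability [10]. Hence $R$ is $C^1$ and

$$R(\mathcal L_0+\mathcal H)\le R(\mathcal L_0)+\langle\nabla R(\mathcal L_0),\mathcal H\rangle+\|\mathcal H\|_F^2/\gamma.$$

The elements of $\partial F=\partial\|\cdot\|_*-\nabla R$ have slices $\mathbf U\varphi'(\mathbf\Sigma)\mathbf V^*+\mathbf W$, where $\mathbf U^*\mathbf W=0$, $\mathbf W\mathbf V=0$ and $\|\mathbf W\|_2\le1$. As $0\le\varphi'\le1$, their spectral norm is at most one.

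Finally, the subgradient inequality for the TNN bounds the left side of (3.3) from below by $\langle\mathcal D,\mathcal H\rangle+\|\mathsf P^\perp\mathcal H\|_*-\|\mathcal H\|_F^2/\gamma$. □

**Definition 1** A feasible pair $(\mathcal L,\mathcal E)$ is *stationary* if some $\mathcal M\in\partial F(\mathcal L)$ satisfies $\mathcal M_a=\lambda g'(\mathcal E_a)$ whenever $0<|\mathcal E_a|<1$. An entry $a$ is *wrong* if $|\mathcal E_a-x_a|>|x_a|/2$. The number of wrong entries is denoted by $\mathrm{Err}(\mathcal E)$.

Thus $\mathrm{Err}$ counts false alarms, missed outliers, and outliers estimated with relative error above $50\%$.

Every local minimizer of (3.2) or of the boxed model is stationary, as one sees by varying only the entries with $0<|\mathcal E_a|<1$. For $g=g_3$, so is every fixed point of the alternating direction method of [11] with exactly solved subproblems.

### 3.3 Lower Bounds

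Define the *resolution*

$$\delta=\lambda^{1/(1-p)}.$$

The next proof starts from two familiar facts: the multiplier is bounded (cf. [11, Lemma 4]), and nonzero entries of $\ell_p$ stationary points cannot be small [5].

**Theorem 1** *Let $\mathcal L_0\in[0,1]^{n\times n\times m}$ and $\gamma\in(0,\infty]$ be arbitrary.*

*(i) Let $\lambda\le1$. With probability at least $1-e^{-cN\delta}$, every stationary point satisfies $\mathrm{Err}(\mathcal E)\ge cN\delta$.*

*(ii) Fix $\tau>0$, and suppose that $p\le1/2$ or $\tau\ge C$. There is $c_\tau>0$ such that, with probability at least $1-e^{-c_\tau N}$, every stationary point for every $\lambda\ge\tau\lambda_0$ satisfies*

$$\mathrm{Err}(\mathcal E)\ge c_\tau N,\qquad\|\mathcal L-\mathcal L_0\|_F^2\ge c_\tau N.$$

*(iii) The probability that $(\mathcal L_0,\mathcal E_0)$ is a global minimizer of (3.2), or of the boxed model, for at least one $\lambda>0$ is at most*

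$$\exp\Big(-c\big(F(\mathcal L_0)/N^p\big)^{1/(1-p)}\Big).$$

**Proof** By Lemma 2 and (2.1), we have $\|\mathcal M\|_\infty\le1$ and $\|\mathcal M\|_F^2\le n$. The first bound and (3.1) give

$$\mathcal E_a=0\quad\text{or}\quad|\mathcal E_a|\ge\min\{1,c_0\delta\},\qquad c_0=K^{-1/(1-p)}.\tag{3.4}$$

(i) By (3.4), every entry with $0<|x_a|\le c_0\delta/2$ is wrong. The expected number of these entries is at least $\rho c_0N\delta/2$, and Lemma 1(i) applies.

(ii) Fix an integer $J$ and consider the scales $s=2^{-j}$, $1\le j\le J$. Except with probability exponentially small in $N$, we have $|\Omega_s|\ge\rho Ns/4$ at all these scales.

An entry of $\Omega_s$ that is not wrong has $0<|\mathcal E_a|\le3s/2<1$, so $|\mathcal M_a|\ge c\lambda s^{p-1}$. If at most half of each $\Omega_s$ were wrong, we would get

$$n\ge\|\mathcal M\|_F^2\ge c\lambda^2N\sum_{j=1}^J2^{j(1-2p)}\ge c\tau^2n\sum_{j=1}^J2^{j(1-2p)}.$$

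For $p\le1/2$, this is false once $J>1/(c\tau^2)$. For $\tau\ge C$, it is false with $J=1$.

Hence some $\Omega_s$ contains at least $\rho N2^{-J}/8$ wrong entries. At each of them, $|(\mathcal L-\mathcal L_0)_a|=|\mathcal E_a-x_a|>2^{-J}/4$.

(iii) Comparison with the feasible pair $(0,\mathcal X)$ gives $F(\mathcal L_0)\le\lambda Ng(1)$. Also $F(\mathcal L_0)\le\|\mathcal L_0\|_1\le N$. By (3.4), no $|x_a|$ can lie in $(0,t)$, where

$$t=c\big(F(\mathcal L_0)/N\big)^{1/(1-p)}\le1/2.$$

This event does not involve $\lambda$, and its probability is at most $e^{-\rho Nt}$. □

## 4 Recovery Analysis of the Model

In this section we assume

$$\tfrac12<p<1,\qquad\nu\le(\log N)^{-9/(2p-1)}.\tag{4.1}$$

Put $s_0=(\log N)^{-3/(2p-1)}$. Then $s_0\le\log^{-3}N$ and $\nu\le s_0^3$. Define

$$\mathbb B=\{\mathcal H:\|\mathcal H\|_\infty\le2\},\qquad f_a(h)=g(x_a-h)-g(x_a),\qquad\ell(x)=g(x)/|x|.$$

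For $x_a\neq0$, concavity and subadditivity give

$$f_a(h)\ge-\min\{g(h),\ell(x_a)|h|\},\qquad f_a(h)\ge g(h)-2g(x_a).\tag{4.2}$$

We will bound $\sum_af_a(\mathcal H_a)$ from below, uniformly on $\mathbb B$. The clean entries and the outliers above $s_0$ are treated together. The smaller outliers are treated one scale at a time.

The first tool is symmetrization and contraction with an offset, as in [13]. Combining contraction with a projection goes back to work on $\ell_1$ subspace sampling [6, 16].

**Lemma 3** *Let $(u_a,\ell_a)$ be independent random pairs, where $u_a:\mathbb R\to\mathbb R$ is $\ell_a$-Lipschitz, $u_a(0)=0$ and $\ell_a\le N$. Let $\xi$ have entries $\varepsilon_a\ell_a$, with independent uniform signs $\varepsilon_a$. Let $\pi$ be a deterministic seminorm. Suppose that, with probability at least $1-N^{-10}$, we have $\langle\xi,\mathcal H\rangle\le\pi(\mathcal H)$ for all $\mathcal H$. Then, with probability at least $1-4N^{-5}$,*

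$$\sum_a(u_a-\mathbb Eu_a)(\mathcal H_a)\le2\pi(\mathcal H)+N^{-3}\qquad\text{for all }\mathcal H\in\mathbb B.$$

**Proof** Let $Z$ be the supremum over $\mathbb B$ of the left side minus $2\pi(\mathcal H)$. Taking $\mathcal H=0$ shows that $Z\ge0$. We have

$$\mathbb EZ\le2\,\mathbb E\sup_{\mathbb B}\Big[\sum_a\varepsilon_au_a(\mathcal H_a)-\pi(\mathcal H)\Big]\le2\,\mathbb E\sup_{\mathbb B}\big[\langle\xi,\mathcal H\rangle-\pi(\mathcal H)\big]\le4N^{-8}.$$

The first step is symmetrization. For the second, average over one sign $\varepsilon_a$, and denote the remaining terms by $w$. The average is

$$\tfrac12\sup_{\mathcal H,\mathcal H'}\big[u_a(\mathcal H_a)-u_a(\mathcal H'_a)+w(\mathcal H)+w(\mathcal H')\big].$$

By the Lipschitz bound and the symmetry in $\mathcal H,\mathcal H'$, it does not decrease when $u_a(h)$ is replaced by $\ell_ah$. Repeat this for every $a$.

For the third step, the supremum is always at most $2N^2$, and it vanishes with probability at least $1-N^{-10}$. Markov's inequality completes the proof. □

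**Lemma 4** *With probability at least $1-4N^{-5}$, all $\mathcal H\in\mathbb B$ satisfy*

$$\sum_{x_a=0\text{ or }|x_a|>s_0}f_a(\mathcal H_a)\ge c\|\mathcal H\|_1+c\sum_{a\in\Gamma}|\mathcal H_a|^p-C\sqrt{nm}\,\|\mathsf P^\perp\mathcal H\|_* .$$

**Proof** Put $\zeta=(1-2\rho)/2$ and $c_1=\zeta\ell(2)/2$. Since $p>1/2$, we have $\mathbb E[\ell(x_a)^2;x_a\ne0]\le C$. We can therefore fix a constant $A\ge\ell(2)$ such that

$$\mathbb E[\ell(x_a);\,x_a\ne0,\ \ell(x_a)>A]\le c_1\qquad\text{for all }a.$$

Let $g_A(h)=\min\{g(h),A|h|\}$, and define

$$u_a(h)=\begin{cases}-(1-\zeta)g_A(h),&x_a=0,\\ \min\{g(h),\ell(x_a)|h|\},&|x_a|>s_0,\\0,&\text{otherwise}.\end{cases}$$

By (4.2), the sum in the lemma is at least $\zeta\sum_\Gamma g(\mathcal H_a)-\sum_au_a(\mathcal H_a)$. On $[-2,2]$ we have $g_A(h)\ge\ell(2)|h|$, and so

$$\mathbb Eu_a(h)\le-\big[(1-\zeta)(1-\rho)-\rho\big]g_A(h)+c_1|h|\le-c_1|h|.$$

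In the three cases, take the Lipschitz constants $\ell_a=A$, $\ell(x_a)$ and $0$. They satisfy $\mathbb E\ell_a^2\le C$ and $\ell_a\le b:=Cs_0^{-1/2}$. Since $|\langle\mathsf P\mathbf e_a,\mathbf e_{a'}\rangle|\le\nu$, the scalar Bernstein inequality gives, w.o.p.,

$$\|\mathsf P\xi\|_\infty\le C\big(\sqrt{\nu\log N}+\nu b\log N\big)=o(1).$$

The real part of each Fourier slice of $\xi$ has independent symmetric entries of variance at most $Cm$, and so does the imaginary part. By Hoeffding's inequality, all these entries are at most $Cb\sqrt{m\log N}$ in absolute value w.o.p. Truncating at this level and applying Lemma 1(iii), we get, w.o.p.,

$$\|\xi\|\le C(\sqrt{nm}+b\sqrt m\log N)\le C\sqrt{nm}.$$

Now $\langle\xi,\mathcal H\rangle\le\|\mathsf P\xi\|_\infty\|\mathcal H\|_1+\|\xi\|\,\|\mathsf P^\perp\mathcal H\|_*$. Lemma 3 therefore yields

$$\sum_au_a(\mathcal H_a)\le-\tfrac34c_1\|\mathcal H\|_1+C\sqrt{nm}\,\|\mathsf P^\perp\mathcal H\|_*+N^{-3}.$$

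If $\|\mathcal H\|_\infty\ge s_0$, we may drop $N^{-3}$ after replacing $3/4$ by $1/2$. For large $n$, every $u_a$ is a multiple of $|h|$ on $[-s_0,s_0]$. The resulting inequality thus extends to $\|\mathcal H\|_\infty<s_0$ by scaling. □

The slopes of the small outliers are too large for this argument. We will charge these outliers to the clean entries, where $g$ has infinite slope. The transfer uses a linear map built by the golfing scheme of Gross [9].

**Lemma 5** *W.o.p. there is a linear map $\mathsf B$, whose values are supported on $\Gamma$, such that $\mathsf{PB}=\mathsf P$ and, for all $a$,*

$$\|\mathsf B\|_{\rm op}\le C\log N,\qquad\|\mathsf B^*\mathbf e_a\|_F\le C\sqrt\nu\log N,\qquad\|\mathsf P^\perp\mathsf B\mathbf e_a\|\le C\sqrt\nu\log^2N.\tag{4.3}$$

**Proof** Let $J=\lceil\log_2N\rceil$. Realize $\Gamma$ as a union of independent Bernoulli sets $\Gamma_1,\dots,\Gamma_J$ of density $q$, where $(1-q)^J=\rho$. Then $q\ge1/(2J)$. Put $\mathsf R_j\mathcal H=q^{-1}\mathcal H_{\Gamma_j}$.

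Lemma 1(ii), with $v=b=\nu/q$, gives $\|\mathsf P-\mathsf{PR}_j\mathsf P\|_{\rm op}\le1/2$ for all $j$ w.o.p. Define

$$\mathsf A_0=\mathsf P,\qquad\mathsf A_j=(\mathsf P-\mathsf{PR}_j\mathsf P)\mathsf A_{j-1},\qquad\mathsf B=\sum_{j=1}^J\mathsf R_j\mathsf A_{j-1}+\mathsf R_1(\mathsf{PR}_1\mathsf P)^{-1}\mathsf A_J,$$

where the inverse is taken on the range of $\mathsf P$. The sum $\mathsf{PB}$ telescopes to $\mathsf P$. The first two bounds in (4.3) follow from $\|\mathsf A_j\|_{\rm op}\le2^{-j}$, $\|\mathsf R_j\|_{\rm op}\le1/q$ and $\|\mathsf{PR}_j\mathbf e_a\|_F\le\sqrt\nu/q$.

For the third bound, let $\mathcal Z=\mathsf A_{j-1}\mathbf e_a$. This tensor is independent of $\Gamma_j$, and it satisfies $\mathsf P^\perp\mathcal Z=0$ and $\|\mathcal Z\|_F\le2^{1-j}\sqrt\nu$. Each unit tensor has spectral norm one. Lemma 1(ii), applied to block circulant matrices, thus gives w.o.p.

$$\|\mathsf P^\perp\mathsf R_j\mathcal Z\|\le\|(\mathsf R_j-\mathsf I)\mathcal Z\|\le Cq^{-1}\|\mathcal Z\|_F\log N .$$

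By (2.1), the last term of $\mathsf B\mathbf e_a$ has spectral norm at most $2^{1-J}q^{-1}\sqrt{m\nu}$. Summing the terms proves the lemma. □

Define

$$\psi_s(h)=\min\{s^{p-1}|h|,\ |h|^p\},\qquad\Lambda_s=\begin{cases}1,&nms\le N^{1/2-p},\\(1+\sqrt{nms})\log^{3/2}N,&\text{otherwise}.\end{cases}$$

The next lemma is the main estimate. Its second step discretizes only the large coordinates, as in entropy estimates for $\ell_p$ balls [15].

**Lemma 6** *Let $N^{-2}\le s\le s_0$. With probability at least $1-CN^{-2}$, all $\mathcal H\in\mathbb B$ satisfy*

$$s^{p-1}\sum_{a\in\Omega_s}\min\{|\mathcal H_a|,s\}\le C(\log N)^{1-4p}\sum_{a\in\Gamma\cup\Omega_s}\psi_s(\mathcal H_a)+Cs^{p-1}\Lambda_s\|\mathsf P^\perp\mathcal H\|_* .$$

**Proof** Write $\Omega=\Omega_s$ and condition on the set $G=\Gamma\cup\Omega$. By Lemma 5, w.o.p. there is a map $\mathsf B$ with values supported on $G$ that satisfies $\mathsf{PB}=\mathsf P$ and (4.3). The existence of such a map is a property of $G$ alone, so we may choose $\mathsf B$ as a function of $G$.

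Given $G$, the indicators $\omega_a$ of $\Omega$ are independent. They vanish off $G$ and have means at most $s$.

*Step 1: an $\ell_1$ inequality.* For any tensor $\xi$, we have $\xi-\mathsf B\xi=\mathsf P^\perp\xi-\mathsf P^\perp\mathsf B\xi$. Therefore

$$\langle\xi,\mathcal H\rangle\le\|\mathsf B\xi\|_\infty\|\mathcal H_G\|_1+\big(\|\xi\|+\|\mathsf P^\perp\mathsf B\xi\|\big)\|\mathsf P^\perp\mathcal H\|_* .\tag{4.4}$$

Take $\xi_a=\varepsilon_a\omega_a$. Hoeffding's inequality and (4.3) give, w.o.p.,

$$\|\mathsf B\xi\|_\infty\le C\sqrt\nu\log^{3/2}N\le C\log^{-3}N.$$

For a unit vector $\mathbf y\in\mathbb C^n$, the maps $\mathcal Z\mapsto\hat{\mathbf Z}_k\mathbf y$ and $\mathcal Z\mapsto\hat{\mathbf Z}_k^*\mathbf y$ have squared Hilbert–Schmidt norm $nm$. Hence, for any fixed linear map $\mathsf A$, each Fourier slice of $\mathsf A\xi=\sum_a\xi_a\mathsf A\mathbf e_a$ satisfies Lemma 1(ii) with

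$$v=nms\|\mathsf A\|_{\rm op}^2,\qquad b=\max_a\|\mathsf A\mathbf e_a\|.$$

Taking $\mathsf A=\mathsf I$ and $\mathsf A=\mathsf P^\perp\mathsf B$, we obtain w.o.p.

$$\|\xi\|\le C\big(\sqrt{nms\log N}+\log N\big),\qquad\|\mathsf P^\perp\mathsf B\xi\|\le C\big(\sqrt{nms}\log^{3/2}N+\sqrt\nu\log^3N\big).$$

Suppose $nms\le N^{1/2-p}$. Then the second bound is $O(1)$. Moreover, a given horizontal or lateral slice contains at least $d$ points of $\Omega$ with probability at most $(nms)^d$. So w.o.p. every row and column of $\mathrm{bcirc}(\xi)$ has at most $C$ nonzero entries, and $\|\xi\|\le C$.

In both cases of the definition of $\Lambda_s$, the last coefficient in (4.4) is thus at most $C\Lambda_s$.

Apply Lemma 3 with $u_a(h)=\omega_a|h|$. By homogeneity, its conclusion extends to all tensors, with additive error $N^{-3}\|\mathcal H\|_\infty$. This error can be absorbed, because (4.4) with $\xi=\pm\mathbf e_a$ gives $\|\mathcal H\|_\infty\le\|\mathcal H_G\|_1+2\|\mathsf P^\perp\mathcal H\|_*$. With conditional probability at least $1-4N^{-5}$, we conclude that

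$$\|\mathcal H_\Omega\|_1\le\alpha\|\mathcal H_G\|_1+\beta\|\mathsf P^\perp\mathcal H\|_*\quad\text{for all }\mathcal H,\tag{4.5}$$

where $\alpha=C\log^{-3}N\ge s$ and $\beta=C\Lambda_s$.

*Step 2: removing the large coordinates.* For $S\subset G$, put

$$\pi_S(\mathcal H)=\alpha\|\mathcal H_{G\setminus S}\|_1+\beta\|\mathsf P^\perp\mathcal H\|_*.$$

For nonempty $S$ and $z\in(s\mathbb Z\cap[-2,2])^S$, consider the compact cell

$$\{\mathcal H\in\mathbb B:\ |\mathcal H_a-z_a|\le s\text{ for }a\in S\}.$$

In each cell, choose a minimizer $\mathcal H'$ of $\pi_S$. This choice depends only on $G$. If $|S|=j$, Lemma 1(i) shows that, except with probability $N^{-6j}$,

$$\sum_{a\in\Omega}\min\{|\mathcal H'_a|,s\}\le2\pi_S(\mathcal H')+2js^2+6js\log N.\tag{4.6}$$

There are at most $(5N/s)^j\le N^{4j}$ cells with $|S|=j$. So (4.6) holds for all cells with probability at least $1-2N^{-2}$.

Given $\mathcal H\in\mathbb B$, let $t=\log^4N$ and $S=\{a\in G:|\mathcal H_a|>ts\}$. If $S\ne\emptyset$, then $\mathcal H$ lies in a cell with this $S$. Apply (4.5) to $\mathcal H-\mathcal H'$, add (4.6), and use $\pi_S(\mathcal H')\le\pi_S(\mathcal H)$. This gives

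$$\sum_{a\in\Omega}\min\{|\mathcal H_a|,s\}\le4\pi_S(\mathcal H)+7s|S|\log N.\tag{4.7}$$

If $S=\emptyset$, then (4.7) follows directly from (4.5).

Finally, $s^{p-1}|h|\le t^{1-p}\psi_s(h)$ for $|h|\le ts$, and $s^p\le t^{-p}\psi_s(h)$ for $|h|>ts$. Multiply (4.7) by $s^{p-1}$ and note that

$$4\alpha t^{1-p}+7t^{-p}\log N\le C(\log N)^{1-4p}.$$

This proves the lemma. □

We can now show that the error is controlled by the outliers below the resolution.

**Theorem 2** *Assume (4.1). There are constants $c,C,C_1$ for which the following holds. Suppose $C\kappa\le\lambda\le c\lambda_0$, and put*

$$n_\delta=\#\{a:0<|x_a|\le C_1\delta\}.$$

*Then, with probability at least $1-C/N$:*

*(i) If $\gamma\ge C/\lambda$, every global minimizer of the boxed model satisfies*

$$\mathrm{Err}(\mathcal E)\le Cn_\delta,\qquad\|\mathcal L-\mathcal L_0\|_F^2\le2\|\mathcal L-\mathcal L_0\|_1\le Cn_\delta\delta^p.\tag{4.8}$$

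*(ii) For any $\gamma$, if $(m+\nu/\lambda^2)\,n_\delta\delta\le c\min\{1,\gamma\}$, then (3.2) has a local minimizer satisfying (4.8). If $n_\delta=0$, then $(\mathcal L_0,\mathcal E_0)$ is a strict local minimizer.*

**Proof** With probability at least $1-C/N$, three things hold: no $|x_a|$ lies in $(0,N^{-2})$, Lemma 4 applies, and Lemma 6 applies at every scale $s=2^{-j}s_0\ge N^{-2}$, $j\ge0$. Let $\mathbb S$ consist of those scales that exceed $C_1\delta$, where $C_1\ge1$ is chosen below. Put

$$\Psi(\mathcal H)=\|\mathcal H\|_1+\sum_{a\in\Gamma}|\mathcal H_a|^p+\sum_{s\in\mathbb S}\sum_{a\in\Omega_s}\psi_s(\mathcal H_a).$$

Let $a\in\Omega_s$. Use the first inequality of (4.2) for $|h|\le s$, and the second for $s<|h|\le2$. This gives

$$f_a(h)\ge c\psi_s(h)-Cs^{p-1}\min\{|h|,s\}.$$

Sum over $a\in\Omega_s$ and $s\in\mathbb S$, apply Lemma 6, and add Lemma 4. There are $O(\log N)$ scales, and $(\log N)^{2-4p}\to0$. Hence the terms involving $\psi_s$ from Lemma 6 are absorbed by the positive terms.

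At most $n_\delta$ outliers remain, and each has $f_a\ge-g(x_a)\ge-C(C_1\delta)^p$. Thus, on $\mathbb B$,

$$\sum_af_a(\mathcal H_a)\ge c\Psi(\mathcal H)-C\Big(\sqrt{nm}+\sum_{s\in\mathbb S}s^{p-1}\Lambda_s\Big)\|\mathsf P^\perp\mathcal H\|_*-Cn_\delta(C_1\delta)^p.\tag{4.9}$$

Summing geometric series, we find

$$\sum_{s\in\mathbb S}s^{p-1}\Lambda_s\le C\Big[\sqrt{nm}\,s_0^{p-1/2}+\big(nmN^{p-1/2}\big)^{1-p}\Big]\log^{3/2}N+C(C_1\delta)^{p-1}.$$

Here $s_0^{p-1/2}=\log^{-3/2}N$. Also $N\le(nm)^2$ and $2p(1-p)<1/2$. So the right side is at most $C\sqrt{nm}+CC_1^{p-1}/\lambda$.

Choose $C_1$ large and the constant in $\lambda\le c\lambda_0$ small. The coefficient of $\|\mathsf P^\perp\mathcal H\|_*$ in (4.9) is then at most $1/(2\lambda)$ in absolute value.

Let $\Delta(\mathcal H)$ be the objective at $(\mathcal L_0+\mathcal H,\mathcal E_0-\mathcal H)$ minus its value at $(\mathcal L_0,\mathcal E_0)$. Combine (3.3) with (4.9), using $\lambda\ge C\kappa$ and $\lambda\delta^p=\delta$. For constants $c_2\le1$ and $C_2$, we obtain

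$$\Delta(\mathcal H)\ge c_2\big(\|\mathsf P^\perp\mathcal H\|_*+\lambda\Psi(\mathcal H)\big)-\|\mathcal H\|_F^2/\gamma-C_2n_\delta\delta,\qquad\mathcal H\in\mathbb B.\tag{4.10}$$

Introduce the norm $\|\mathcal H\|_\diamond=\|\mathsf P^\perp\mathcal H\|_*+\lambda\|\mathcal H\|_1$. We claim that (4.8) holds at every stationary point with

$$\mathcal H\in\mathbb B,\qquad\Delta(\mathcal H)\le0,\qquad\|\mathcal H\|_F^2/\gamma\le\tfrac12c_2\|\mathcal H\|_\diamond.\tag{4.11}$$

Indeed, (4.10) then gives $\Psi(\mathcal H)\le Cn_\delta\delta^p$, which implies the norm bounds. Each wrong entry not counted by $n_\delta$ contributes at least $c\delta^p$ to $\Psi$:

- On $\Gamma$, this follows from (3.4).
- On $\Omega_s$ with $s\in\mathbb S$, we have $|\mathcal H_a|>s/4$, so $\psi_s(\mathcal H_a)\ge s^p/4$.
- If $|x_a|>s_0$, then $|\mathcal H_a|>s_0/2\ge\delta^p$, because $\delta^p\le n^{-1/2}$.

This proves the claim.

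(i) A global minimizer of the boxed model has $\mathcal H\in\mathbb B$ and $\Delta(\mathcal H)\le0$. Since $\|\mathcal H\|_F^2\le2\|\mathcal H\|_1$, the last condition of (4.11) holds when $\gamma\lambda\ge4/c_2$.

(ii) Put $Q=m+\nu/\lambda^2$. By (2.1) and $\|\mathsf P\mathcal H\|_F\le\sqrt\nu\|\mathcal H\|_1$, we have $\|\mathcal H\|_F^2\le Q\|\mathcal H\|_\diamond^2$. Hence the first and last conditions of (4.11) hold throughout the ball

$$\|\mathcal H\|_\diamond\le r_0:=c_2\min\{1,\gamma\}/(2Q).$$

On this ball, $\Delta(\mathcal H)\ge\frac12c_2\|\mathcal H\|_\diamond-C_2n_\delta\delta$. By the hypothesis of (ii), this is positive on the boundary. Since $\Delta(0)=0$, a minimizer over the ball is interior. It is therefore a local minimizer of (3.2) satisfying (4.11).

If $n_\delta=0$, then $\Delta>0$ on the ball except at $0$. □

## 5 Consequences for Parameter Setting

### 5.1 The Exponent $p$

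We first keep $\lambda$ on the scale used in [11, 12].

**Theorem 3** *Let $m\asymp n^\vartheta$ and fix $\gamma\in(0,\infty]$. Let $\lambda=\tau\lambda_0$, where $\tau>0$ is a sufficiently small constant. Assume $\nu\le n^{-1+o(1)}$ and $\kappa=o(\lambda_0)$, and put*

$$p_c=\frac{3+\vartheta}{4+2\vartheta}.$$

*With probability tending to one, and with constants that may depend on $\tau$:*

*(i) If $p\le1/2$, every stationary point has $\mathrm{Err}(\mathcal E)\ge cN$ and $\|\mathcal L-\mathcal L_0\|_F^2\ge cN$.*

*(ii) If $1/2<p<p_c$, then*

$$\min_{(\mathcal L,\mathcal E)\ \mathrm{stationary}}\mathrm{Err}(\mathcal E)\asymp N(nm)^{-1/(2-2p)},$$

*which tends to infinity and is $o(n)$. This order is attained by a local minimizer with $\|\mathcal L-\mathcal L_0\|_F^2=o(N)$.*

*(iii) If $p>p_c$, then $(\mathcal L_0,\mathcal E_0)$ is a strict local minimizer.*

*If instead $\gamma\ge C/\lambda$, the assumption on $\nu$ can be weakened to (4.1). Then every global minimizer of the boxed model attains the bounds in (ii), and in (iii) the true pair is its unique global minimizer.*

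**Proof** Part (i) is Theorem 1(ii). For the other parts, note that

$$N\delta\asymp n^{2+\vartheta-(1+\vartheta)/(2-2p)}.$$

The exponent decreases in $p$. It equals $1$ at $p=1/2$ and $0$ at $p=p_c$. Also $\mathbb En_\delta\le C_1N\delta$.

If $p>p_c$, then $n_\delta=0$ with probability tending to one, and Theorem 2 applies.

If $1/2<p<p_c$, Theorem 1(i) gives the lower bound. Lemma 1(i) gives $n_\delta\le3C_1N\delta$ with probability tending to one. On this event,

$$(m+\nu/\lambda^2)\,n_\delta\delta\le C(1+\nu n)(nm)^{-(2p-1)/(1-p)}\to0,$$

so Theorem 2(ii) gives the upper bound. The last assertion follows from Theorem 2(i) in the same way. □

For bounded $m$, the assumption on $\kappa$ follows from $\kappa\le\nu\le n^{-1+o(1)}$, and the theorem reads as follows.

| Exponent | Fewest wrong entries at a stationary point |
|---|---|
| $0<p\le1/2$ | order $n^2$ |
| $1/2<p<3/4$ | order $n^{(3-4p)/(2-2p)}$ |
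| $3/4<p<1$ | $0$ |

The growth exponent of the error thus jumps from $2$ to $1$ at $p=1/2$. This is consistent with the observation in [11] that the best exponents for image recovery exceed $0.5$.

**Remark 2** Two restrictions in Theorem 3 are necessary up to constants. By Theorem 1(ii), a large $\tau$ fails for every $p$. Also, the global statement fails if $\gamma=o(\sqrt{nm})$. Indeed, the pair $(\mathcal X,0)$ costs at most $\gamma n$. With probability tending to one, every pair with $o(N)$ wrong entries costs at least $c\lambda N=c\tau n\sqrt{nm}$.

### 5.2 The Regularization Parameter $\lambda$

Decreasing $\lambda$ refines the resolution, but it also makes it cheaper to move $\mathcal L_0$ into the sparse part. For the TNN, the two effects meet at a definite rank.

**Theorem 4** *Let $\gamma=\infty$ and $1/2<p<1$. Let $\mathcal L_0$ have tubal rank $r=o\big(n(\log N)^{-9/(2p-1)}\big)$, $r\ge1$. Suppose that, for a fixed $\mu$,*

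$$\nu\le2\mu r/n,\qquad\kappa\le\sqrt{\mu r/N},\qquad\|\mathcal L_0\|_*\ge\sqrt{rN/\mu}.\tag{5.1}$$

*With probability tending to one:*

*(i) If $r/N^{2p-1}\to0$, then $(\mathcal L_0,\mathcal E_0)$ is the unique global minimizer of the boxed model for $\lambda=C\sqrt{\mu r/N}$.*

*(ii) If $r/N^{2p-1}\to\infty$, it is not a global minimizer for any $\lambda>0$, even one chosen after seeing the data.*

**Proof** In (i), we have $C\kappa\le\lambda=o(\lambda_0)$ and $N\delta=(N^{1-p}\lambda)^{1/(1-p)}\to0$. Hence $n_\delta=0$ with probability tending to one, and Theorem 2(i) applies. In (ii), we have $F(\mathcal L_0)/N^p\to\infty$, and Theorem 1(iii) applies. □

**Remark 3** Here is a family satisfying (5.1). Let $m=1$, let $r=4^j$ divide $n$, and let $\mathbf J_d$ be the $d\times d$ matrix of ones. The symmetric sign matrix $\mathbf A=(\mathbf J_4-2\mathbf I)^{\otimes j}$ satisfies $\mathbf A^2=r\mathbf I$ and has row sums $\sqrt r$. Thus

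$$\mathcal L_0=\tfrac12(\mathbf J_r+\mathbf A)\otimes\mathbf J_{n/r}$$

has entries in $\{0,1\}$, rank $r$, and polar factor $(\sqrt r/n)\,\mathbf A\otimes\mathbf J_{n/r}$. It satisfies (5.1) with $\mu=4$.

For small $\rho$, the convex model (1.1) recovers this matrix with high probability whenever $r\le cn/\log^2n$ [3, Theorem 1.1]. For $1/2<p<3/4$, replacing the $\ell_1$-norm by any penalty of Remark 1 lowers the recoverable rank to order $n^{4p-2}$, however $\lambda$ is tuned.

## 6 Concluding Remarks

Under random-valued impulse noise, the smallest outliers limit how small $p$ can be. At the usual regularization scale, and under the incoherence assumptions of Theorem 3, they rule out consistent recovery for $p\le1/2$ and exact recovery for $p<p_c$. Both exponents are sharp, and the weights of [11] with fixed $\epsilon$ change neither.

The results are asymptotic and describe the model, not the iterates of a particular algorithm. The lower bounds rely on outlier magnitudes having a positive density at zero, so they do not apply to data with a fixed quantization step. Two questions remain open: whether an efficient method reaches the minimizers of Theorem 2, and what replaces Theorem 4(i) when $\gamma$ is fixed.
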